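# THE PRICE OF FEW STAGES IN STRONGLY CONVEX FEDERATED LEARNING WITH UNKNOWN HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multistage federated methods begin with many local steps per round and later switch to few. We determine how many such switches are needed when client heterogeneity is unknown. We consider smooth, strongly convex clients with large condition number $\kappa$, exact gradients, full participation, and a target that reduces the initial error by a factor of at least $\kappa$. A *stage* is a block of rounds with the same number of local steps. If the heterogeneity is known, one stage is optimal in both communication and local computation. If it is unknown, suppose that an $S$-stage algorithm always stays within a factor $a$ of the optimal computation and a factor $b$ of the optimal communication. We prove that $ab\ge\kappa^{1/(2S)}$, up to a power of $S$ and a logarithm of the accuracy. This holds for every zero-respecting algorithm, even if it is randomized and chooses its stages from the data. For each fixed $S\ge2$, we give an algorithm that matches the bound up to constants. Thus two stages lose about $\kappa^{1/4}$. At accuracy polynomial in $1/\kappa$, polylogarithmic overhead takes $\Theta(\log\kappa/\log\log\kappa)$ stages.

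## 1 INTRODUCTION

In federated learning (FL), $N$ clients cooperate through a server to solve

$$\min_x\Big[F(x)=\frac1N\sum_{i\in[N]}F_i(x)\Big],\tag{1}$$

where only client $i$ can evaluate $F_i$. Clients save communication by taking several *local steps* between synchronizations, as in FedAvg (McMahan et al., 2017). The value of these steps depends on the heterogeneity

$$\zeta^2:=\sup_x\frac1N\sum_{i\in[N]}\|\nabla F_i(x)-\nabla F(x)\|^2.\tag{2}$$

When $\zeta=0$, one long round solves the problem. When $\zeta$ is large, a *centralized* method, which takes one step per round, is optimal up to constants (Woodworth et al., 2020).

The paper *Reducing the Communication Cost of Federated Learning through Multistage Optimization* (Anonymous, 2021) combines these extremes. It runs FedAvg and then switches to an accelerated centralized method. It uses two stages when the problem parameters are known and more stages when they are not. Its bounds count rounds and allow as much local work as the analysis needs.

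This leaves two questions. (1) Once local work is also counted, can a single switch be optimal without knowledge of $\zeta$? (2) If not, what does each further stage buy?

**This Work.** We compare an algorithm that does not know $\zeta$ with the best algorithm that does. Let $a$ be its overhead in local steps and $b$ its overhead in rounds. We show that $S$ stages force, and permit, a product $ab$ of roughly $\kappa^{1/(2S)}$. Only a change in the number of local steps counts as a new stage. The lower bound therefore holds however the stepsizes, momenta and control variates are chosen.

**Contributions.** We work with smooth, strongly convex clients, exact gradients, full participation and zero-respecting algorithms. The target error is at most $1/\kappa$ times the initial gap (§ 2).

- Any scheme consisting of one local stage and one centralized stage has $ab^2=\Omega(\sqrt\kappa)$ (Thm. 1).
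- We prove a lower bound on $ab$ for every number of stages $S$ (Thm. 2).
- For each fixed $S\ge2$, we match that bound up to constants, for every split of the overhead between computation and communication (Thm. 3).

## 2 MODEL AND RELATED WORK

There are $N\ge2$ clients. Each $F_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $\beta$-smooth, $\kappa=\beta/\mu$, and $d$ is unrestricted. Write $\operatorname{gap}(x)=F(x)-F(x^*)$, where $x^*$ minimizes $F$. Algorithms start at $0$, where $\operatorname{gap}(0)\le\Delta$, and must return a point of gap at most $\epsilon$. **Throughout, $\kappa\ge256$ and $\epsilon\le\Delta/\kappa$.** We set $\ell=\log(\Delta/\epsilon)$. The symbols $\lesssim,O,\Omega$ hide universal constants.

Before round $r$, the algorithm chooses an integer $K_r\ge1$. Each client then makes $K_r$ successive queries for the exact value and gradient of its own function. All information is shared at the end of the round. A run costs $R$ rounds and $T=\sum_rK_r$ local steps. Every choice, including when to stop, may be random and may depend on the available information.

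All algorithms are *distributed zero-respecting* (Woodworth et al., 2020). That is, a query or output may be nonzero only in coordinates where some gradient available to its author was nonzero. This class contains FedAvg, SCAFFOLD and accelerated minibatch methods.

An algorithm has **$S$ stages** if, on every run, the sequence $K_1,K_2,\dots$ changes value at most $S-1$ times. With exact gradients, a minibatch round has $K_r=1$. Our benchmarks are

$$T^*=\sqrt\kappa\,\ell,\qquad R^*(\zeta)=\min\Big\{T^*,\ 1+\sqrt\kappa\log\Big(1+\frac{\zeta}{\sqrt{\beta\epsilon}}\Big)\Big\}.\tag{3}$$

**Proposition 1.** *Any zero-respecting algorithm that always reaches gap $\epsilon$ on instances of heterogeneity at most $\zeta$ needs $\Omega(T^*)$ local steps and $\Omega(R^*(\zeta))$ rounds in the worst case. Given $\zeta$, a one-stage algorithm uses $O(T^*)$ steps and $O(R^*(\zeta))$ rounds.*

(Proof in App. E) Any further loss is therefore a cost of not knowing $\zeta$.

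**Definition 1.** Let $a,b\ge1$, and consider an algorithm that is given $N,d,\mu,\beta,\Delta,\epsilon$ but not $\zeta$. It has *overhead $(a,b)$* if on every instance it always returns a point of gap at most $\epsilon$, with

$$\mathbb ET\le aT^*\qquad\text{and}\qquad\mathbb ER\le bR^*(\zeta),$$

where $\zeta$ is the heterogeneity of that instance.

Table 1: Overheads in the model of § 2. Constants may depend on the fixed number $S$.

| Algorithms | Overhead | Result |
|---|---|---|
| $\zeta$ known, one stage | constant | Prop. 1 |
| $\zeta$ unknown, local → centralized | $ab^2\gtrsim\sqrt\kappa$ | Thm. 1 |
| $\zeta$ unknown, any two stages | best $ab\asymp1+\kappa^{1/4}\ell^{-1/2}$ | Thms. 2, 3 |
| $\zeta$ unknown, fixed $S\ge2$ stages | best $ab\asymp1+\kappa^{1/(2S)}\ell^{1/S-1}$ | Thms. 2, 3 |

### 2.1 Related Work

**Multistage algorithms.** The closest work is Anonymous (2021) and its later version, FedChain (Hou et al., 2022). With enough local steps, FedChain attains error $\tilde O(\min\{\Delta,\zeta^2/\mu\}e^{-R/\sqrt\kappa})$. Aybat et al. (2019) use stages to adapt to unknown noise on one machine. Wang & Joshi (2019) reduce the number of local steps during training on homogeneous data. These works give upper bounds. We know of no earlier lower bound on the number of stages in FL.

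**Lower bounds.** Arjevani & Shamir (2015) split Nesterov's chain between two machines, and Woodworth & Srebro (2016) use chains whose links have bounded slope. Woodworth et al. (2020), Hou et al. (2022) and Patel et al. (2024) prove lower bounds under heterogeneity assumptions. These bounds allow the algorithm to know the heterogeneity, so they cannot measure a cost of adaptation. Our instances use the same kind of links. The new element is a nested family of chains that alternately demand computation and communication, at increasing heterogeneity levels.

**Penalty methods and sliding.** Our upper bound builds on known ideas: acceleration of a consensus penalty (Hanzely et al., 2020), increasing penalties (Li et al., 2020), nested accelerated loops (Lan & Ouyang, 2022), and acceleration with inexact steps (Monteiro & Svaiter, 2013). We prove the versions we need.

**Limited adaptivity.** Geometric grids and exponents of the form $1/S$ also arise in batched bandits (Perchet et al., 2016; Gao et al., 2019). Carmon & Hinder (2024) study the price of unknown parameters in stochastic convex optimization.

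## 3 THE PRICE OF FEW STAGES

### 3.1 Two stage algorithms

*Intuition:* With $K$ local steps per round, clients can progress at the speed of a single machine until the error reaches about $K^2\zeta^2/\beta$. The right choice is therefore $K\approx\sqrt{\beta\epsilon}/\zeta$. A larger $K$ wastes steps, and a smaller one wastes rounds.

The difficulty is that heterogeneity can appear gradually. While an instance looks nearly homogeneous, the algorithm must keep $K$ large, since a solution may be only a few long rounds away. When more heterogeneity appears, it must lower $K$. It cannot lower $K$ far, since the rest of the problem may be homogeneous again.

A switch to a centralized method lowers $K$ all the way at once, and this is costly.

**Theorem 1.** *Suppose a zero-respecting algorithm with overhead $(a,b)$ changes $K_r$ at most once, and only to the value $1$. Then $ab^2=\Omega(\sqrt\kappa)$.*

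(Proof in App. B) The theorem covers any local solver, any centralized solver and any switching rule. If such a scheme is optimal in rounds at every heterogeneity level, it loses a factor $\Omega(\sqrt\kappa)$ in computation. If it is optimal in computation, it loses a factor $\Omega(\kappa^{1/4})$ in rounds.

### 3.2 Multistage algorithms

Repeating the dilemma at several scales gives our main result. Define

$$P_S=\frac{(T^*)^{1/S}}{\ell}=\kappa^{1/(2S)}\,\ell^{1/S-1}.$$

**Theorem 2.** *Every zero-respecting $S$-stage algorithm with overhead $(a,b)$ satisfies $ab=\Omega(S^{-5/2}P_S)$.*

(Proof in App. B) The proof counts only decreases of $K_r$, so the bound persists if increases are free.

**Theorem 3.** *Let $S\ge2$ and $a,b\ge1$ satisfy $ab\ge SP_S$. There is a deterministic zero-respecting $S$-stage algorithm with overhead $(O(a),O(b))$.*

(Proof in App. D) The method is Algorithm 1 with a suitable choice of the $K_r$. It uses two subroutines, specified in App. C.

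- A *restart* consists of $\lceil4\sqrt\kappa\rceil$ accelerated gradient steps.
- $\mathsf{Epoch}(y,k)$ runs an accelerated method from $y$, with client models tied together by a penalty of strength $\beta/k^2$. It returns a point and a certified upper bound on its gap.

> **Algorithm 1** Multistage minimization with unknown heterogeneity
>
> 1. ▷ **Warm start.** Each client performs $\lceil\ell\rceil$ restarts on $F_i$ from $0$. Let $y_0$ be the average of the results. Set $(y,D)\leftarrow(0,\Delta)$.
> 2. ▷ **Epochs.** For $j=1,\dots,J:=\lfloor\log_2\sqrt\kappa\rfloor$:
>    - $(y_j,D_j)\leftarrow\mathsf{Epoch}(y_{j-1},\sqrt\kappa/2^j)$.
>    - If $D_j<D$, set $(y,D)\leftarrow(y_j,D_j)$.
>    - If $D\le\epsilon$, **return** $y$.
> 3. ▷ **Centralized finish.** Perform $\lceil\log(D/\epsilon)\rceil$ restarts on $F$ from $y$, and **return** the result.

**Corollary 1.** *Let $\Delta/\epsilon=\kappa^c$ for a fixed $c\ge1$. Among zero-respecting algorithms, $\Theta(\log\kappa/\log\log\kappa)$ stages are necessary and sufficient to make both overheads polylogarithmic in $\kappa$. With $O(\log\kappa)$ stages, both can be constant.*

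*Proof.* If $S\le\log\kappa$ and $ab$ is polylogarithmic, Thm. 2 forces $\kappa^{1/(2S)}$ to be polylogarithmic. For the upper bounds, apply Thm. 3 with $S=\lceil\log\kappa/\log\log\kappa\rceil$ and with $S=\lceil\log T^*\rceil$. □

Algorithm 1 changes its penalty inside a stage. The exponent $1/(2S)$ does not rely on this freedom: it is also attained when each stage repeats one subroutine with fixed parameters (Remark 1 in App. D).

## 4 CONCLUSION

In the noiseless strongly convex setting, a zero-respecting method that does not know the heterogeneity must lower its number of local steps many times to be near-optimal in both resources. Our bounds are tight for each fixed $S\ge2$ and differ by a power of $S$ in general. Open questions include removing that factor and extending the trade-off to stochastic gradients, stateless clients and partial participation.

## A HARD INSTANCES

Let $U=\sqrt\kappa/4\ge4$. A *chain* is specified by a value $\psi_1>0$ and by *levels* $u_1,\dots,u_{n-1}\in[4,U]$ and $u_n=1$. We call coordinate $n$ *terminal*. Set

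$$\psi_{j+1}=e^{-3/u_j}\psi_j,\qquad p_j=\sqrt{\mu u_j\psi_j},\qquad q_j=(1-1/u_j)p_j.$$

Since $e^{-3/u}\le1-2/u$ for $u\ge4$,

$$2\psi_j/u_j\le\psi_j-\psi_{j+1}\qquad(j<n).\tag{4}$$

For $j<n$, *link $j$* is the convex function

$$h_j(x)=\max_{0\le\alpha\le1}\Big\{\alpha(q_jx_j-p_{j+1}x_{j+1})-\frac{\psi_j}{2u_j}\alpha^2\Big\}.$$

Split the clients into two teams, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. A *shared* link has weight $c_{ij}=1$ for every client $i$. A *private* link belongs to one team. It has weight $c_{ij}=N/(\text{team size})\le3$ on that team and weight $0$ on the other. Define

$$F_i(x)=\frac\mu2\|x\|^2-p_1x_1+\sum_{j<n}c_{ij}h_j(x).$$

Every link has average weight one. We may pad the dimension with coordinates that appear only in $\|x\|^2$.

The nonterminal coordinates are divided into consecutive segments of two kinds.

- An *open* segment has level $U$, and its internal links are shared.
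- A *gated* segment has one common level. Its internal links are private and alternate between the teams.

All remaining links are shared.

**Lemma 1.** *Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth. Moreover:*

1. $\operatorname{gap}(0)\le\psi_1/2$.
2. *If $x_n=0$, then $\operatorname{gap}(x)\ge\psi_n/2$.*
3. $\zeta^2\le16\mu\sum_{j\text{ private}}u_j\psi_j$.

*Proof.* The maximizing $\alpha$ in $h_j$ is $(q_jx_j-p_{j+1}x_{j+1})u_j/\psi_j$ clipped to $[0,1]$, and $\nabla h_j=\alpha(q_je_j-p_{j+1}e_{j+1})$. The smoothness constant of $h_j$ is thus at most

$$(q_j^2+p_{j+1}^2)u_j/\psi_j\le2\mu U^2=\beta/8.$$

Links of equal parity involve disjoint coordinates. Hence $F_i$ has smoothness at most $\mu+2\cdot3\cdot\beta/8\le\beta$. Strong convexity is immediate.

Let $x_j^*=p_j/(\mu u_j)$, so that $p_jx_j^*=\psi_j$ and $\mu(x_j^*)^2=\psi_j/u_j$. By (4),

$$q_jx_j^*-p_{j+1}x_{j+1}^*=(1-1/u_j)\psi_j-\psi_{j+1}\ge\psi_j/u_j,$$

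so every link has $\alpha=1$ at $x^*$. Using $q_n=0$, we get $\partial_jF(x^*)=\mu x_j^*-p_j+q_j=0$ for all $j$. Thus $x^*$ is the minimizer, and

$$\operatorname{gap}(0)=\frac\mu2\|x^*\|^2+\sum_{j<n}\frac{\psi_j}{2u_j}=\sum_{j<n}\frac{\psi_j}{u_j}+\frac{\psi_n}2\le\frac{\psi_1}2.$$

If $x_n=0$, then $\operatorname{gap}(x)\ge\frac\mu2(x_n^*)^2=\psi_n/2$.

Finally, $\nabla F_i-\nabla F=\sum_{j\text{ private}}(c_{ij}-1)\nabla h_j$, with $|c_{ij}-1|\le2$. A private link has $u_{j+1}=u_j$, so $\|\nabla h_j\|^2\le2\mu u_j\psi_j$. Each coordinate lies in at most two links, which gives claim 3. □

For a run on a chain, let $\pi_r$ be the largest coordinate that is nonzero in some gradient from the first $r$ rounds, with $\pi_0=0$. We say that round $r$ *reveals* the coordinates in $(\pi_{r-1},\pi_r]$.

**Lemma 2.** *Round $r$ reveals at most $K_r$ coordinates, and at most two in any one gated segment. The answers to queries supported on the first $j$ coordinates do not depend on links beyond $j$.*

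*Proof.* If $x$ is supported on the first $j$ coordinates, every link beyond $j$ has zero value and zero gradient at $x$. So $\nabla F_i(x)$ is supported on the first $j+1$ coordinates. If $j\ge1$ and $c_{ij}=0$, it is supported on the first $j$.

Within a round, a client therefore advances by at most one coordinate per query, and only across links that it holds. Revealing three coordinates of a gated segment would require one client to hold two consecutive private links. □

If $\psi_n\ge3\epsilon$, Lemma 1 shows that a correct algorithm must reveal the whole chain before it stops.

## B PROOFS OF THM. 1 AND THM. 2

**Lemma 3.** *Consider an algorithm with overhead $(a,b)$ and an integer $M\ge1$. Set*

$$n_1=\lceil600Mab\rceil,\qquad Q=\lceil2\cdot10^4M^{5/2}ab\ell\rceil,\qquad n_k=n_1Q^{k-1}.$$

*Suppose $9Mn_M\le U$. Then on some instance, with positive probability, there are rounds $r_0\le r_1'\le r_1\le\dots\le r_M'\le r_M$ such that*

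$$K_{r_{k-1}}>K_{r_k'}\quad(1\le k\le M),\qquad K_{r_M}\gtrsim\frac{U}{M^{3/2}\,b\,n_M}.$$

*Proof.* **The instances.** Build a chain from the segments

$$O_0,\ G_1,\ O_1,\ \dots,\ G_M,\ O_M$$

and a terminal coordinate, as follows.

- $O_0$ is open, of length $\lceil U\ell/12\rceil$.
- $G_k$ is gated, of length $n_k$ and level $9Mn_k\in[4,U]$.
- $O_k$, for $k\ge1$, is open, of length $\lceil U/(9M)\rceil\le2U/(9M)$.

Choose $\psi_1$ so that $\psi_n=3\epsilon$. The sum of $1/u_j$ over nonterminal coordinates after $O_0$ is at most $1/9+2/9$. Hence $\psi_j\le3e\epsilon<9\epsilon$ after $O_0$. Since $\ell\ge\log256$,

$$\psi_1/2\le4.5\,\epsilon\,e^{\ell/4+3/4}\le\Delta.$$

For $0\le k\le M$, obtain the instance $I_k$ by cutting this chain after $O_k$ and appending a terminal coordinate, keeping $\psi_1$ unchanged. Thus $I_M$ is the full chain. Pad all instances to the same dimension. Each has initial gap at most $\Delta$ and terminal value $\psi\ge3\epsilon$.

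Let $\zeta_k$ be the heterogeneity of $I_k$, and let $R_k=R^*(\zeta_k)$. Then $\zeta_0=0$ and $R_0=1$. For $k\ge1$, Lemma 1 gives

$$\zeta_k^2\le16\mu\cdot9\epsilon\cdot9M\sum_{k'\le k}n_{k'}^2\le1728\,\mu\epsilon Mn_k^2.$$

Therefore $R_k\le1+\zeta_k/\sqrt{\mu\epsilon}\le43\sqrt M\,n_k$.

**Deadlines.** Run the algorithm on all these instances with the same random seed. Let $\tau_k$ be the round in which the run on $I_M$ reveals the last coordinate $m$ of $O_k$.

By Lemma 2, $I_k$ and $I_M$ give identical answers to queries supported on the first $m-1$ coordinates. A client makes only such queries until a gradient involving coordinate $m$ is available to it. Hence coordinate $m$ is revealed in the same round on both instances. The run on $I_k$ cannot stop before that round, so $\mathbb E\tau_k\le bR_k$.

From now on, consider only the run on $I_M$. By Markov's inequality, with probability at least $1-\frac13-\frac12-\frac17>0$,

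$$T\le3aT^*,\qquad\tau_k\le2MbR_k\quad(0\le k<M),\qquad\tau_M\le7bR_M.\tag{5}$$

**Long and short rounds.** At most $\tau_k$ rounds reveal coordinates of $O_k$. By Lemma 2, one of them, $r_k$, has

$$K_{r_k}\ge|O_k|/\tau_k.$$

At least $n_k/2$ rounds reveal coordinates of $G_k$. One of them, $r_k'$, has

$$K_{r_k'}\le2T/n_k.$$

Segments are revealed in order, so these rounds are ordered as claimed.

Under (5), $K_{r_k}>K_{r_{k+1}'}$ holds whenever

$$n_{k+1}>12Mab\,T^*R_k/|O_k|.\tag{6}$$

For $k=0$, we have $|O_0|\ge T^*/48$, so the right side is at most $576Mab<n_1$. For $1\le k<M$, we have $|O_k|\ge T^*/(36M\ell)$, so the right side is at most $18576M^{5/2}ab\ell\,n_k<Qn_k$. This proves (6). Finally,

$$K_{r_M}\ge\frac{U/(9M)}{7b\cdot43\sqrt M\,n_M}.\qquad\square$$

**Proof of Thm. 2.** Take $M=S$. The conclusion of Lemma 3 gives $S$ distinct decreases of $K_r$, which an $S$-stage algorithm cannot make. Its hypothesis must therefore fail, so $9Sn_1Q^{S-1}>U$.

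Since $9Sn_1\le5409S^2ab\le Q/\ell$, we obtain $Q^S>U\ell=T^*/4$. Hence $S^{5/2}ab\ell\gtrsim Q\ge(T^*)^{1/S}/4$. □

**Proof of Thm. 1.** Take $M=1$. If $9n_1>U$, then already $ab\gtrsim\sqrt\kappa$. Otherwise Lemma 3 applies. The algorithm has switched by round $r_1'$, so $1=K_{r_1}\gtrsim U/(bn_1)$. As $n_1\lesssim ab$, the claim follows. □

## C ANALYSIS OF ALGORITHM 1

### C.1 Acceleration and averaging

Let $\phi$ be a convex function on a Euclidean space. An *$\eta$-step from $w$* is a point $x$, together with an affine function $\lambda\le\phi$, such that

$$\phi(x)\le\min_u\Big\{\lambda(u)+\frac{\|u-w\|^2}{2\eta}\Big\}.$$

It is also an $\eta'$-step for every $\eta'\le\eta$. If $\phi$ is $1/\eta$-smooth, a gradient step and the tangent at $w$ form an $\eta$-step. The next lemma is the standard estimate-sequence argument.

**Lemma 4.** *Set $A_0=0$ and $z_0=x_0$. For $t=1,\dots,n$, let $\alpha_t>0$ solve $\alpha_t^2=\eta A_t$, where $A_t=A_{t-1}+\alpha_t$. Take an $\eta$-step $(x_t,\lambda_t)$ from*

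$$w_t=(A_{t-1}x_{t-1}+\alpha_tz_{t-1})/A_t,$$

*and set $z_t=z_{t-1}-\alpha_t\nabla\lambda_t$. Then $x_n$ and $\sum_t\alpha_t\lambda_t/A_n$ form an $(\eta n^2/4)$-step from $x_0$.*

*Proof.* The function $V_t(u)=\frac12\|u-x_0\|^2+\sum_{j\le t}\alpha_j\lambda_j(u)$ is minimized at $z_t$. We show $\min V_t\ge A_t\phi(x_t)$ by induction, the case $t=0$ being trivial. For any $u$, put $u'=(A_{t-1}x_{t-1}+\alpha_tu)/A_t$. Then

$$\begin{aligned}V_t(u)&\ge A_{t-1}\lambda_t(x_{t-1})+\tfrac12\|u-z_{t-1}\|^2+\alpha_t\lambda_t(u)\\&=A_t\Big[\lambda_t(u')+\frac{\|u'-w_t\|^2}{2\eta}\Big]\ge A_t\phi(x_t).\end{aligned}$$

Dividing by $A_n$ at $t=n$ gives an $A_n$-step. Also $\sqrt{A_t}-\sqrt{A_{t-1}}\ge\alpha_t/(2\sqrt{A_t})=\sqrt\eta/2$, so $A_n\ge\eta n^2/4$. □

A *restart* applies Lemma 4 with gradient steps, $\eta=1/\beta$ and $n=\lceil4\sqrt\kappa\rceil$. This is a $(4/\mu)$-step. By strong convexity, it divides the suboptimality by at least four.

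**Lemma 5.** *Let $x_1,\dots,x_N$ have mean $\bar x$, and let $\delta^2=\frac1N\sum_i\|x_i-\bar x\|^2$. For every $\rho\ge0$,*

$$F(\bar x)\le\frac1N\sum_iF_i(x_i)+\frac\rho2\delta^2+\frac{\zeta^2}{2(\mu+\rho)}.$$

*Proof.* Apply strong convexity of each $F_i$ at $\bar x$ and average. Since $\sum_i(x_i-\bar x)=0$, we may replace $\nabla F_i(\bar x)$ by $\nabla F_i(\bar x)-\nabla F(\bar x)$. Cauchy–Schwarz then gives $\frac1N\sum_iF_i(x_i)\ge F(\bar x)-\zeta\delta+\frac\mu2\delta^2$. Finally, $\zeta\delta-\frac{\mu+\rho}2\delta^2\le\zeta^2/(2(\mu+\rho))$. □

### C.2 Epochs

**Lemma 6.** *Let $k\ge1$. There is a procedure $\mathsf{Epoch}(y,k)$ that does not use $\zeta$ and, with $K$ local steps per round, takes $\lceil18\sqrt\kappa/\min\{K,k\}\rceil+3$ rounds. It returns $(y',D')$ with*

$$\operatorname{gap}(y')\le D'\le\frac18\operatorname{gap}(y)+\frac9{16}\frac{k^2\zeta^2}{\beta}.$$

*Proof.* Let $\rho=\beta/k^2\le\beta$. Give tuples $X=(x_1,\dots,x_N)$ the inner product $\frac1N\sum_i\langle x_i,x_i'\rangle$, and define

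$$\Psi(X)=\frac1N\sum_i\Big[F_i(x_i)+\frac\rho2\|x_i-\bar x\|^2\Big].$$

*One round is a step for $\Psi$.* Suppose client $i$ holds $w_i$ and the mean $\bar w$. Starting from $w_i$, it applies Lemma 4 with $K$ gradient steps to the $2\beta$-smooth function $F_i+\frac\rho2\|\cdot-\bar w\|^2$.

The resulting affine function is the sum of a known minorant $\lambda_i\le F_i$ and a minorant of the quadratic. So the output $x_i$ satisfies, for all $u_i$,

$$F_i(x_i)+\frac\rho2\|x_i-\bar w\|^2\le\lambda_i(u_i)+\frac\rho2\|u_i-\bar w\|^2+\frac{4\beta}{K^2}\|u_i-w_i\|^2.$$

The average of the left sides is at least $\Psi(X)$. The right side equals

$$\Big[\lambda_i(u_i)+\frac\rho2\|w_i-\bar w\|^2+\rho\langle w_i-\bar w,u_i-w_i\rangle\Big]+\Big(\frac\rho2+\frac{4\beta}{K^2}\Big)\|u_i-w_i\|^2.$$

The average of the brackets is an affine minorant of $\Psi$, because their last two terms average to the tangent of the penalty at $(w_i)_i$. We thus have an $\eta$-step for $\Psi$ with $\eta=\min\{K,k\}^2/(9\beta)$. Client $i$ knows its component $\nabla\lambda_i+\rho(w_i-\bar w)$ of the slope.

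*Accelerating the rounds.* Apply Lemma 4 to $\Psi$ from $(y,\dots,y)$, using $n=\lceil18\sqrt\kappa/\min\{K,k\}\rceil$ such steps. Each client updates its own components, and only the means need to be communicated. Since $\eta n^2/4\ge9/\mu$, comparing the final tuple $X$ with $(x^*,\dots,x^*)$ gives

$$\Psi(X)\le F(x^*)+\frac\mu{18}\|y-x^*\|^2\le F(x^*)+\frac19\operatorname{gap}(y).\tag{7}$$

*The certificate.* Let $y'=\bar x$. Use three more rounds to evaluate $\Psi(X)$, $F(y)$ and $F(y')$, and set

$$D'=F(y')-\frac{9\Psi(X)-F(y)}8.$$

By (7), $D'\ge\operatorname{gap}(y')$. Also $D'=\frac98(F(y')-\Psi(X))+\frac18(F(y)-F(y'))$. The first difference is at most $\zeta^2/(2\rho)$ by Lemma 5, and the second is at most $\operatorname{gap}(y)$. □

### C.3 The whole algorithm

Write $v=\zeta/\sqrt{\mu\epsilon}$, $\Lambda=\min\{\ell,\log(1+v/\sqrt\kappa)\}$ and $R^*=R^*(\zeta)$. From (3),

$$R^*\gtrsim1+\min\{v,\sqrt\kappa\},\qquad R^*\ge\sqrt\kappa\,\Lambda.\tag{8}$$

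**Lemma 7.** *Suppose $K$ is constant within the warm start, within each epoch, and within the finish. Then Algorithm 1 is zero-respecting and returns a point of gap at most $\epsilon$. Moreover:*

1. *$D_j\le\epsilon(1/8+2v^2/4^j)$. Hence the run continues past epoch $j$ only if $2^j<2v$.*
2. *The warm start takes $O(1+T^*/K)$ rounds.*
3. *Epoch $j$ takes $O(2^j+\sqrt\kappa/K)$ rounds, and the sum of $2^j$ over executed epochs is $O(R^*)$.*
4. *The finish takes $O(R^*)$ rounds.*

*Proof.* All queries and outputs are linear combinations of available gradients. Correctness follows from the invariant $\operatorname{gap}(y)\le D$. The warm start consists of $O(T^*)$ steps and needs no communication until its end, which gives claim 2.

With $\theta=\epsilon/\Delta$, the warm start yields points with $F_i(x_i)\le\theta F_i(0)+(1-\theta)F_i(x^*)$. Lemma 5 with $\rho=0$ gives $\operatorname{gap}(y_0)\le\epsilon(1+v^2/2)$. If $\operatorname{gap}(y_{j-1})\le\epsilon(1+2v^2/4^{j-1})$, then Lemma 6 gives

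$$D_j\le\epsilon\Big(\frac18+\frac{v^2}{4^j}+\frac9{16}\frac{v^2}{4^j}\Big).$$

Claim 1 follows by induction. Every executed epoch $j\ge2$ therefore has $2^j\le\min\{4v,\sqrt\kappa\}$. Together with Lemma 6 and (8), this proves claim 3.

The finish is reached only if $v>2^{J-1}>\sqrt\kappa/4$, in which case $R^*\gtrsim\sqrt\kappa$. At that point $D\le\min\{\Delta,\epsilon(1+8v^2/\kappa)\}$. The finish thus takes $O(\sqrt\kappa(1+\Lambda))=O(R^*)$ rounds. □

## D PROOF OF THM. 3

**The schedule.** Let $H=ab\ell/S$. By assumption, $H\ge(T^*)^{1/S}>1$. Set $B_0=0$ and $B_s=2abH^{s-1}$ for $s\ge1$. Then $B_S\ge T^*/\ell=\sqrt\kappa$.

*Group $s$* consists of the epochs with $B_{s-1}<2^j\le B_s$. Epoch 1 is in group 1. Let $s^*\le S$ be the group of epoch $J$. Choose $K$ as follows.

- The warm start and group 1 use $K=\lceil T^*/b\rceil$.
- Group $s$, for $1<s<s^*$, uses $K=\lceil\sqrt\kappa/(bB_{s-1})\rceil$.
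- If $s^*=1$, the finish uses $K=1$.
- If $s^*>1$, both group $s^*$ and the finish use $K=\lceil\sqrt\kappa/(bBL)\rceil$. Here $B=B_{s^*-1}$, and $L=1+\log(D/\epsilon)\in[1,1+\ell]$ is computed when the group begins.

There are at most $\max\{2,s^*\}\le S$ stages, and the schedule does not use $\zeta$.

**Local steps.** The warm start costs $O(T^*)$ steps, and epoch $j$ costs $O(2^jK+\sqrt\kappa)$. Over all epochs, the terms $\sqrt\kappa$ and the rounding of $K$ contribute $O(\sqrt\kappa\log\kappa)=O(T^*)$.

The remaining cost of group 1 is $O(B_1T^*/b)=O(aT^*)$. For each later group it is

$$O\Big(\frac{B_s\sqrt\kappa}{bB_{s-1}}\Big)=O(aT^*/S).$$

If $s^*=1$, the finish costs $O(T^*)$ steps. Otherwise it takes $O(\sqrt\kappa L)$ rounds, because $D$ never increases. Since $\sqrt\kappa<2^{J+1}\le2BH$, these rounds have $K\le1+2H/(bL)$. They cost $O(\sqrt\kappa L+\sqrt\kappa H/b)=O(aT^*)$ steps. In total, $T=O(aT^*)$.

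**Rounds.** The warm start takes $O(b)$ rounds and the finish takes $O(R^*)$. In group 1, and in groups $s<s^*$, epoch $j$ has $\sqrt\kappa/K\le b2^j$. By Lemma 7, these epochs take $O(bR^*)$ rounds together.

It remains to treat group $s^*>1$, if it is reached. Suppose $m$ of its epochs are executed. They take $O(R^*+bmBL)$ rounds, so it suffices to show $mBL\lesssim R^*$.

The epoch $j_0$ that precedes the group has $2^{j_0}>B/2$, and the run continued past it. Hence $B<w:=\min\{4v,\sqrt\kappa\}$. The executed epochs of the group have $B<2^j\le w$, so $m\le1+\log_2(w/B)$. By Lemma 7(1) at $j_0$,

$$L\le1+\min\{\ell,\log(1+8v^2/B^2)\}\lesssim1+\log(w/B)+\Lambda.$$

The last step uses $v\le w$ when $w=4v$, and $v/B=(w/B)(v/\sqrt\kappa)$ when $w=\sqrt\kappa$. Since $(1+\log t)^2\lesssim t$ for $t\ge1$, (8) gives

$$mBL\lesssim w(1+\Lambda)\lesssim R^*.\qquad\square$$

**Remark 1 (fixed parameters within stages).** For $s<S$, let stage $s$ use $K=k=\lceil\kappa^{(S-s)/(2S)}\rceil$. It starts at $0$ and repeats $\mathsf{Epoch}(\cdot,k)$ for $\lceil\ell\rceil+1$ iterations, stopping the run if a certificate is at most $\epsilon$. Stage $S$ performs $\lceil\ell\rceil$ centralized restarts from $0$.

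Stage $s$ costs $O(T^*)$ steps and $O(\ell\kappa^{s/(2S)})$ rounds. By Lemma 6, a stage $s<S$ ends with a certificate of at most $\epsilon/8+\frac9{14}k^2\zeta^2/\beta$, so it succeeds if $kv\le\sqrt\kappa$. By (8), reaching stage $s$ therefore implies $R^*\gtrsim\kappa^{(s-1)/(2S)}$. The overhead is $\big(O(S),\,O(S\ell\kappa^{1/(2S)})\big)$.

## E PROOF OF PROP. 1

**Upper bound.** Run Algorithm 1 with $K=\lceil T^*/R^*\rceil$ throughout. Lemma 7 holds with any upper bound $\zeta$ on the heterogeneity, and gives

$$R\lesssim R^*+(T^*+\sqrt\kappa\log\kappa)/K\lesssim R^*.$$

Hence $T=KR\lesssim T^*$.

**Local steps.** Take one open segment of length $\lceil U\ell/12\rceil$ and a terminal coordinate with $\psi_n=3\epsilon$. This instance is homogeneous, and its initial gap is at most $\Delta$, as in App. B. Lemma 2 gives $T\ge T^*/48$.

**Rounds.** If $v<100$, then $R^*\le101$, and the preceding instance requires at least one round. Otherwise, take one gated segment with level and length

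$$u=\min\{U,v/25\}\ge4,\qquad m=\Big\lfloor\frac u3\min\Big\{\ell-1,\ 2\log\frac v{5u}\Big\}\Big\rfloor,$$

followed by a terminal coordinate with $\psi_n=3\epsilon$. Then $\psi_1=3\epsilon e^{3m/u}\le2\Delta$. By (4) and Lemma 1, the squared heterogeneity is at most

$$8\mu u^2\psi_1\le\tfrac{24}{25}\mu\epsilon v^2\le\zeta^2.$$

Lemma 2 gives $R\ge m/2$.

The minimum in the definition of $m$ is at least 3. If $u=v/25$, this gives $m\gtrsim v\gtrsim R^*$. If $u=U$, then $v/\sqrt\kappa\ge25/4$, and $m\gtrsim\sqrt\kappa\,\Lambda\gtrsim R^*$. □
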